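# The detection limit of sub-pixel changes in misregistered image series

Claude

*Autonomous unpublished manuscript*

**Abstract**—A series of $T$ coarse images with $n$ pixels is compared with a fine label map. The registration, the point spread function and the label means are unknown and may differ at every date. We assume white Gaussian noise of known variance $\sigma^2$, and changes that strike each pixel with probability at most $p<1/2$, with only local dependence. Let $\kappa$ be the entropy complexity of the sensor model, so that one image can be fitted with an error of order $\sigma\sqrt{\kappa/n}$. We prove that changes of constant sign and amplitude $a\le\sigma$ can be located, up to a vanishing fraction of the pixels, as soon as $a\gg\sigma/\sqrt T+\sigma\kappa/n$. This condition is necessary in the worst case over sensor models. A long series thus squares the relative registration error, with no smoothness assumption on the scene or the sensor. The general detector is an exhaustive search. For block averages followed by blurs and shifts of bounded spatial variation, we also give a linear program. It tolerates any proportion of changed pixels below one, given bounds on the proportions of each sign, and attains the detection limit of that model up to a logarithmic factor for a fixed number of labels.

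**Index Terms**—change detection, misregistration, sub-pixel, a-contrario modeling, incidental parameters, image series.

## I. INTRODUCTION

Sensors that revisit a site frequently have large pixels, and many land-cover changes occupy a small part of one of them. Such a change may be invisible at each date and still be revealed by a long series, since averaging $T$ images divides the noise by $\sqrt T$. This argument supposes that one knows what each image would have been without the change. In practice every acquisition has its own shift, blur and radiometry, and the errors made in estimating them need not average out.

Robin, Moisan and Le Hégarat-Mascle [1] detect sub-pixel changes by comparing a coarse resolution (CR) series with a high resolution (HR) classification. Following the a-contrario methodology [2], they look for the subdomain that agrees most significantly with the classification. Their model requires exact registration and a block-average sensor. They leave the effect of departures from these assumptions open, and expect registration errors to accumulate along a series.

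The harm done by misregistration has been measured experimentally [3], [4], and it can be reduced by local matching [5] or by fitting a space-varying kernel [6]. Cramér–Rao bounds are available for registration itself [7]. Recent work gives optimal subtraction statistics for undersampled images with a known point spread function [8], and recoverability results for the fusion of unregistered spectral images [9]. In statistical terms, the sensor parameters are incidental parameters in the sense of Neyman and Scott [10]. The usual bias corrections [11], [12] expand a smooth likelihood around identifiable parameters. Here the block average of a label map is not differentiable in the shift, the shift may be unidentifiable, and a fixed proportion of the pixels is corrupted. To our knowledge, the detection limit was not known in this situation.

We determine it under the hypotheses of Section II, namely Gaussian noise and a minority of changed pixels at locally independent positions. If the entropy of the sensor model allows one image to be fitted with relative error $\varepsilon=\sqrt{\kappa/n}$, then the worst-case limit is

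$$a\asymp\sigma\left(T^{-1/2}+\varepsilon^2\right). \tag{1}$$

The first term is the limit for a known sensor. The second is the square of the error that averaging date-by-date residuals can leave. At the amplitude where a known sensor allows error-free detection, $k$ unknown parameters per date cost $k\sqrt T$ wrong decisions, up to logarithmic factors. This cost is unavoidable for some label maps when $T\le\min(n,\sigma^{-2})$.

The main idea is that the pixels on which a wrong explanation of the series fails can be described by about $\sigma/a$ of its dates, whereas the usual sampling bound requires $(\sigma/a)^2$. The sampling device is Maurey's [13], as used for voting classifiers [14] and convex aggregation [15]. Requiring the retained data to resemble a random subsample is an idea from robust regression [16]. Our linear program combines quantile total variation regression [17] with measure-valued total variation [18], and its analysis adapts [19].

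Section II sets out the model. Section III defines the detector and states the main theorem. Section IV proves lower bounds, Section V presents the linear program, and Section VI concludes. The longer proofs are in the appendices.

## II. IMAGE MODEL AND RESIDUAL ERROR

The CR domain is a square $\Omega=\{1,\dots,\sqrt n\}^2$ with $n\ge4$. Pixel $y$ nominally covers $y+Q$, where $Q=[0,1]^2$. The reference map assigns one of $L$ labels to each HR pixel of the plane, a square of side $1/r$. Let $\alpha_l(x)$ be the proportion of label $l$ in $x+Q$.

Without change or noise, the image at date $t$ would be

$$f_t(y)=\sum_{l=1}^L\mu_{t,y}(l)\int\alpha_l(y+z)\,d\nu_{t,y}(z). \tag{2}$$

The label means $\mu_{t,y}(l)$ lie in $[0,1]$. The probability measure $\nu_{t,y}$, supported in a window $W=[-\Delta,\Delta]^2$ with $\Delta$ a positive integer, represents both shift and blur. The model of [1] has $\nu_{t,y}=\delta_0$ and means that do not depend on $y$. We observe

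$$v_t=f_t+s_t+\sigma\xi_t,\qquad t=1,\dots,T, \tag{3}$$

where $s_t$ is the effect of the changes and the $\xi_t(y)$ are independent standard Gaussian variables. Averages over the dates are written $\langle\cdot\rangle$.

A *sensor model* is a known set $\mathcal F\subset\mathbb R^\Omega$ containing every $f_t$. Any restriction on the parameters of (2) defines one, but Section III applies to arbitrary sets. Let $N(E,u)$ be the least number of Euclidean balls of radius $u$ covering a set $E$.

*Definition 2.1 (Complexity):* The model $\mathcal F$ has complexity at most $\kappa>0$ if

$$\int_0^{\sqrt\kappa}\sqrt{\log N(\mathcal F,\sigma u)}\,du\le\kappa. \tag{4}$$

For $\kappa\ge1$, this is the classical condition under which least squares on one unchanged image has total squared error $O(\kappa\sigma^2)$ [20]. A finite model has complexity at most $\log|\mathcal F|$. If $\mathcal F$ is the image of $[0,1]^k$ by a map that is $G$-Lipschitz for the sup norms, then $N(\mathcal F,\sigma u)\le(1+G\sqrt n/(\sigma u))^k$. Jensen's inequality then gives (4) with

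$$\kappa=k\left(1+\log(1+G\sqrt n/\sigma)\right). \tag{5}$$

*Hypothesis $H(p,\chi)$:* All the $s_t$ vanish outside a random set $S$, with $\mathbb P(y\in S)\le p$ for each $y$. The domain can be split into $\chi$ classes, within each of which the events $\{y\in S\}$ are independent. The triple $(S,(s_t),(f_t))$ is independent of the noise.

The values of the changes are arbitrary, and the sensor may depend on them. The number $\chi$ is bounded when parcels change independently and each pixel shares parcels with a bounded number of others. Some assumption on positions is needed, since translating the whole scene has the same effect as shifting the sensor.

*Definition 2.2 (Wrong decisions):* Pixel $y$ carries a change of amplitude $a\le\sigma$ if the $s_t(y)$ are all nonnegative or all nonpositive and $\langle\min(|s_t(y)|,\sigma)\rangle\ge a$. For a given detector, $\mathrm{Err}$ is the number of such pixels that are not flagged, plus the number of flagged pixels outside $S$.

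## III. A-CONTRARIO DETECTION WITH AN UNKNOWN SENSOR

### A. Coherence of an explanation

We normalize $\sigma=1$ in this subsection. Fix $a\le1$, set $h=10^{-5}a$ and $\theta=\kappa/(na)$, and suppose $\theta\le1$. Residuals are measured through two bounded functions,

$$\varphi(x)=1-\sqrt2\,e^{-x^2/2},\qquad\psi(x)=\operatorname{erf}(x/\sqrt2).$$

For a standard Gaussian $\xi$, their expectations at $d+\xi$ are respectively

$$R(d)=1-e^{-d^2/4},\qquad\Psi(d)=\operatorname{erf}(d/2).$$

For a finite real sequence $u$ and a number $c$, put

$$M(u,c)=\max\{\langle R(u)\rangle,\ |\langle\Psi(u)\rangle-c|\}.$$

The first entry is a truncated energy and the second a truncated mean. The following lemma reduces the sensor model to finite sets.

*Lemma 3.1:* There are sets $\mathcal F_0,\mathcal C\subset\mathbb R^\Omega$ with $\log|\mathcal F_0|\le\kappa$ and $\log|\mathcal C|\le C\kappa/h$, where $C$ is absolute, having the following property. For any $f_1,\dots,f_T\in\mathcal F$, one can write $f_t=f_t^0+e_t$ with $f_t^0\in\mathcal F_0$, and find $c^*\in\mathcal C$, such that

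$$M(e(y),c^*(y))\le h \tag{6}$$

at all but $5\kappa/h$ pixels.

*Proof —* For a bounded set $E$, let $w(E)=\mathbb E\sup_{e\in E}\xi\cdot e$. The inequalities of Sudakov and Dudley [21] state that, for all $u>0$,

$$u\sqrt{\log N(E,u)}\le C_1w(E)\le C_2\int_0^\infty\sqrt{\log N(E,u')}\,du'.$$

Let $\mathcal F_0$ be a minimal $\sqrt\kappa$-net of $\mathcal F$. By (4), $\log|\mathcal F_0|\le\kappa$. Let $E$ be the set of differences between elements of $\mathcal F$ and their nearest net points. It lies in the ball of radius $\sqrt\kappa$, and $N(E,u)\le N(\mathcal F,u)^2$ for $u\le\sqrt\kappa$. Hence $w(E)=O(\kappa)$.

The convex hull of $E$ has the same width. So $\Psi'(0)\operatorname{conv}E$ has a $\sqrt{\kappa h}$-net $\mathcal C$ with $\log|\mathcal C|=O(\kappa/h)$. Take $c^*$ nearest to $\Psi'(0)\langle e\rangle$.

At most $\kappa/h$ pixels have $\langle e^2\rangle>h$, and at most $4\kappa/h$ have $|\Psi'(0)\langle e\rangle-c^*|>h/2$. The others satisfy (6), because $R(x)\le x^2/4$ and $|\Psi''|\le1/4$. $\square$

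An *explanation* of the series is a pair $(g,c)\in\mathcal F_0^T\times\mathcal C$. Its score at pixel $y$ and its coherent subdomain are

$$X_y(g,c)=\max\{\langle\varphi(v_t(y)-g_t(y))\rangle,\ |\langle\psi(v_t(y)-g_t(y))\rangle-c(y)|\},$$

$$D(g,c)=\{y:X_y(g,c)\le2h\}.$$

Let $K=\lceil30h^{-1}\log(2/\theta)\rceil$. The *tested subdomains* are the sets

$$U=\Big\{y:M\big((g_j(y)-g'_j(y))_{j\le K},\ c(y)-c'(y)\big)>121h\Big\}, \tag{7}$$

where $g_j,g'_j\in\mathcal F_0$ and $c,c'\in\mathcal C$. They form a family $\mathcal U$ that contains the empty set and does not depend on the data or on $T$.

Under $H(p,\chi)$ with $p<1/2$, the changes are unlikely to form a clear majority in any tested subdomain. An excess of incoherent pixels in one of them is therefore evidence against the explanation.

*Definition 3.1 (Detector):* Select an explanation minimizing

$$J(g,c)=\max_{U\in\mathcal U}\big(|U\setminus D(g,c)|-|U|/2\big),$$

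and flag the pixels at which its score exceeds $2000h$.

### B. Number of wrong decisions

*Theorem 3.1:* Let $\mathcal F$ have complexity at most $\kappa$, and assume $H(p,\chi)$ with $p<1/2$. Let $a\le\sigma$ and $\theta=\kappa\sigma/(na)\le1$. For every $T$, the detector of Definition 3.1 satisfies

$$\mathbb E[\mathrm{Err}]\le Cn\left(e^{-c_0Ta^2/\sigma^2}+\theta\log\frac2\theta\right), \tag{8}$$

where $c_0>0$ is absolute and $C$ depends only on $p$ and $\chi$.

*Proof —* See Appendix A. $\square$

### C. Discussion on the parameters

The detector uses $\mathcal F$, $\sigma$ and $a$, but neither $p$ nor $\chi$. The first term of (8) is present, up to constants, even when the sensor is known. The second is the price of not knowing it. The label map, the resolution ratio and the size of the misregistration enter only through $\kappa$.

*Corollary 3.1:* Assume $H(p,\chi)$ with $p<1/2$, $\kappa\ge1$ and $T\ge(\log n)/c_0$. At the amplitude $a=\sigma\sqrt{\log n/(c_0T)}$, one can achieve $\mathbb E[\mathrm{Err}]=O(\kappa\sqrt{T\log n})$.

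*Proof —* If $\theta\le1$, apply (8) with $\theta\ge1/n$. Otherwise $n<\kappa\sigma/a$ and any detector will do. $\square$

## IV. THEORETICAL LIMITS

### A. Sensitivity to label boundaries

The *variation* of the sensor on a subdomain $A$ is

$$V_A=\sum_{y\sim y'}\big\langle W_1(\nu_{t,y},\nu_{t,y'})+|\mu_{t,y}-\mu_{t,y'}|_\infty\big\rangle. \tag{9}$$

The sum runs over pairs of 4-neighbors in $A$, and $W_1$ is the transport distance for the $\ell^1$ cost. For pure shifts, $V_A$ is the total variation of the displacement field, averaged over the dates.

Fix means $\mu$ and let $F=\sum_l\mu(l)\alpha_l$. Call $y$ *$(a,\delta)$-sensitive* if there are vectors $z_\pm$ of the HR grid with $|z_\pm|_1\le\delta\le1$ and $F(y+z_\pm)=F(y)\pm a$. The typical case is a pixel crossed by a boundary of contrast $a/\delta$.

*Proposition 4.1:* Let $p\le1/2$, and let the map have at least $4k$ pixels that are $(a,\delta)$-sensitive. There is a joint law of shifts and relabelings with the following properties:

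1. $H(p,1)$ holds, and the changes are constant in time, independent across pixels and equal to $\pm a$ with symmetric signs;
2. $V_\Omega\le4k\delta$, and the sensor model has complexity at most $2ka/\sigma$;
3. every detector misclassifies at least $pk$ pixels on average, whatever $T$.

*Proof —* Choose $k$ sensitive pixels that are congruent modulo 2. For each of them independently, draw $z$ uniformly in $\{z_+,z_-\}$ and make one of three choices, valid at all dates:

- with probability $p$, replace the labels in $y+Q$ by those of $y+z+Q$;
- with probability $p$, shift the sensor at $y$ by $z$;
- otherwise, do nothing.

Each choice affects pixel $y$ only. The first two give the same data, so the error probability at $y$ is at least $p$.

Each shifted pixel contributes at most $4\delta$ to (9). The $3^k$ possible unchanged images lie within $a\sqrt k$ of one of them. The integral in (4) is thus at most $(a\sqrt k/\sigma)\sqrt{k\log3}\le2ka/\sigma$. $\square$

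*Corollary 4.1 (Detection limit):* Fix $p\in(0,1/2)$ and $\chi$. Let $n\to\infty$, with $T$, $\sigma$, $\kappa$ and $a\le\min(\sigma,1/2)$ depending on $n$. One can achieve $\mathbb E[\mathrm{Err}]=o(n)$ under $H(p,\chi)$, uniformly over sensor models of complexity at most $\kappa$, if and only if

$$\frac a{\sigma/\sqrt T+\sigma\kappa/n}\to\infty.$$

*Proof —* Sufficiency is Theorem 3.1. If the ratio does not diverge, then along a subsequence either $a\sqrt T/\sigma$ is bounded above or $\kappa\sigma/(na)$ is bounded below.

In the first case, take a known sensor and independent changes equal to $a$. Each pixel is misclassified with probability at least $2p\,\mathbb P(\xi>a\sqrt T/(2\sigma))$.

In the second case, let two labels of means $0$ and $2a$ alternate on the vertical bands $[i+\frac12,i+\frac32]\times\mathbb R$. Every pixel is $(a,\frac12)$-sensitive. Apply Proposition 4.1 with $k=\lfloor\min(n/4,\kappa\sigma/(2a))\rfloor$. $\square$

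### B. Impact of the number of dates

The preceding construction uses one sensor parameter per wrong decision. The next one shows that errors accumulate even when the number of parameters per date is fixed.

*Proposition 4.2:* Let $p\le1/2$, $T\le\min(n,\sigma^{-2})$ and $k\le\sqrt n/2$. Let $a=B\sigma/\sqrt T$ be rational, with $B\ge1$. Consider a block-average sensor with known means, in which $k$ scan lines each have one unknown shift per date. There are a two-label map, at a sufficiently fine resolution, and a law of shifts and changes of amplitude $a$ satisfying $H(p,1)$, such that every detector has

$$\mathbb E[\mathrm{Err}]\ge\frac{pk}2\left\lfloor\frac{\sqrt T}{8B^2}\right\rfloor.$$

*Proof —* See Appendix B. $\square$

By (5), this matches Corollary 3.1 up to logarithmic factors once $\sqrt T\ge8B^2$.

### C. Comparison with date-by-date registration

The usual practice is to fit each image separately and then average the residuals. This can create errors in a perfectly registered series.

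Let labels of means 0 and 1 alternate from one CR row to the next, with $\sigma\le1/4$ and no change. Fit a vertical shift $\delta\in[-\frac14,\frac14]$ to each row by least squares. A bright row is predicted as $1-|\delta|$, so the fit underestimates it by $\min(\sigma n^{-1/4}\zeta_-,\frac14)$, where $\zeta_-$ is the negative part of a standard Gaussian variable. Every pixel of the row keeps a bias above $0.15\,\sigma n^{-1/4}$, whatever $T$. For the same model, the second term of (1) is $O(\sigma n^{-1/2}\log(n/\sigma))$.

For general sensor models, no bounded date-by-date predictor avoids this loss.

*Proposition 4.3:* Fix $p\in(0,1/2]$ and let $a=\sigma/\sqrt n$. Let $s_t=s=a\mathbf 1_S$, where pixels belong to $S$ independently with probability $p$. There is a model $\mathcal F\subset\{0,a\}^\Omega$ of complexity $O(\log n)$ with the following property. For every measurable $G:\mathbb R^\Omega\to[-\sigma,\sigma]^\Omega$, there is $f\in\mathcal F$ such that, when $f_t=f$ for all $t$, the limit $\hat s$ of $\langle v_t-G(v_t)\rangle$ as $T\to\infty$ satisfies

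$$\mathbb E\sum_y\min(|\hat s(y)-s(y)|,a)\ge pan/4.$$

*Proof —* See Appendix C. $\square$

For this model and $p<1/2$, Theorem 3.1 locates changes of any amplitude much larger than $\sigma(\log n)/n$ in a long enough series.

## V. ALGORITHM

Definition 3.1 requires an exhaustive search. For the model (2), with no restriction other than a bound on the variation (9), a linear program applied to the mean image is sufficient.

Let $Z=W\cap r^{-1}\mathbb Z^2$. For a function $F:Z\to\mathbb R^L$, set

$$\|F\|=\max\Big\{\max_z|F(z)|_1,\ \frac r2\max_{z\sim z'}|F(z)-F(z')|_1\Big\},$$

and let $\|\cdot\|_*$ be the dual norm. The functions $F_y(z)=(\alpha_l(y+z))_l$ are computed from the map and satisfy $\|F_y\|\le1$. The unknown at pixel $y$ is a linear form $m_y$, which stands for the sensor averaged over all dates.

The inputs are $\chi$ and two bounds $p_+,p_-$ on the proportions of positive and negative changes, with $q=1-p_+-p_->0$.

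1. Set $\gamma=p_-+q/2$ and $\varrho(x)=\max(\gamma x,(\gamma-1)x)$. Take $\beta\ge2\chi\Gamma$, where
$$\Gamma=2\sqrt{(\log n)\big(L+\log(6n^3|Z|)\big)}.$$
2. Find a field $\hat m$ that minimizes, subject to $\|m_y\|_*\le1$ for all $y$,
$$\sum_y\varrho\big(\langle v_t(y)\rangle-m_y(F_y)\big)+\beta\sum_{y\sim y'}\|m_y-m_{y'}\|_*. \tag{10}$$
3. Put $\hat f(y)=\hat m_y(F_y)$, and flag $y$ if $|\langle v_t(y)\rangle-\hat f(y)|>a/2$.

The unit ball of $\|\cdot\|$ is a projection of a polytope with $O(L|Z|)$ constraints. By duality, (10) is a linear program with $O(nL|Z|)$ variables and constraints.

Below, $|\partial A|$ is the number of edges of $\mathbb Z^2$ with exactly one endpoint in $A$.

*Theorem 5.1:* Assume (2) and (3), and fix $A\subset\Omega$ with $V_A\le V$. Suppose that the variables $\bar s(y)=\langle s_t(y)\rangle$, $y\in A$, are independent of the noise and independent within each of $\chi$ classes. Suppose also that $\mathbb P(\bar s(y)>0)\le p_+$ and $\mathbb P(\bar s(y)<0)\le p_-$ on $A$. Then, whatever the data outside $A$, the error $b=\hat f-\langle f_t\rangle$ satisfies

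$$\mathbb E\sum_{y\in A}|b(y)|\le\frac2q\Big(\frac{\sigma|A|}{\sqrt T}+5\beta(V+|\partial A|)\Big). \tag{11}$$

If moreover $p_+=p_-$ and each $\bar s(y)$ has a symmetric law, then

$$\mathbb E\sum_{y\in A}\Big(|b(y)|-\frac\sigma{\sqrt T}\Big)_+\le\frac{15\beta}q(V+|\partial A|). \tag{12}$$

*Proof —* See Appendix D. $\square$

Take $A=\Omega$ and $\beta$ of the order of $\chi\Gamma$. A false alarm, or a miss at a pixel with $|\bar s|\ge a$, requires either $|b|\ge a/4$ or an averaged noise of magnitude at least $a/4$. For fixed $q$ and $\chi$, Markov's inequality and (11) show that the proportion of wrong decisions vanishes when

$$a\gg\frac\sigma{\sqrt T}+\Gamma\,\frac{V+\sqrt n}n.$$

In the symmetric case, which includes the absence of change, (12) bounds their expected number for $a\ge8\sigma/\sqrt T$ by

$$2ne^{-Ta^2/(32\sigma^2)}+\frac{120\beta(V+4\sqrt n)}{qa}. \tag{13}$$

On any map with enough pixels crossed by boundaries of fixed contrast, Proposition 4.1 forces a number of order $V/a$. For $V\ge\sqrt n$, the last term of (13) is therefore optimal up to the factor $\Gamma$. For fixed $\chi$, the size $\Delta$ of the misregistration and the resolution ratio appear only under a logarithm. What limits detection is the variation of the sensor between neighboring pixels.

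## VI. CONCLUSION

Registration errors do accumulate along a series, as anticipated in [1]. With joint processing of the dates, the resulting number of wrong decisions grows like $\sqrt T$ up to logarithms, and the worst-case detection limit is (1).

These results are theoretical. The constants have not been optimized and no experiment is reported. The noise is Gaussian, and the positions of the changes must be locally independent. A large changed region costs only its perimeter in Theorem 5.1, but no guarantee is given inside it. It remains open whether (8) can be attained in time polynomial in the size of a finite sensor model.

## APPENDIX A
## THEOREM 3.1

Normalize $\sigma=1$. We take $c_0=10^{-10}/112$ and assume $Th^2\ge112$, since otherwise (8) follows from $\mathrm{Err}\le n$.

*Elementary inequalities.* The functions $\varphi$, $\psi$ and $\Psi$ are 1-Lipschitz with oscillation at most 2. Their increments over a step $d$ are thus bounded by $\min(|d|,2)$. Concavity of $x\mapsto1-e^{-x}$ gives

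$$\min(d^2,4)\le7R(d),\qquad R(d+d')\le2R(d)+2R(d').$$

The quantity $|\Psi(d+d')-\Psi(d)-\Psi(d')|$ is at most $\min(|dd'|/4,3)$, hence at most $7R(d)+7R(d')$. It follows that

$$M(u\pm u',c\pm c')\le8M(u,c)+8M(u',c'). \tag{14}$$

*Notation.* Apply Lemma 3.1 to the true images, and let $E_0$ be the set where (6) fails. Put $x_t=s_t+e_t$. For an explanation $(g,c)$, put $d_t=f_t^0-g_t$, so that $v_t-g_t=x_t+d_t+\xi_t$. At each pixel define

$$\rho=\langle R(d)\rangle,\qquad m=M(d,c-c^*)\ge\rho.$$

Steps 1 and 2 are conditional on $(S,(s_t),(f_t))$.

*Step 1: noise at the true explanation.* Let $E_1$ be the set of pixels where $\langle\varphi(x+\xi)\rangle$ or $\langle\psi(x+\xi)\rangle$ differs from its expectation by more than $h$. Hoeffding's inequality gives $\mathbb E|E_1|\le4ne^{-Th^2/2}$. By (6),

$$\Omega\setminus D(f^0,c^*)\subset S\cup E_0\cup E_1. \tag{15}$$

*Step 2: noise at all explanations.* Let $E_2(g)$ be the set of pixels where $\langle\varphi(x+d+\xi)-\varphi(x+\xi)\rangle$, or its analogue for $\psi$, differs from its expectation by more than $h+\rho/16$.

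The term of date $t$ is bounded by $\sqrt{7R(d_t)}$, and $(h+\rho/16)^2\ge h\rho/4$. By Hoeffding's inequality, a given pixel belongs to $E_2(g)$ with probability at most

$$4\exp\Big(-\frac{T(h+\rho/16)^2}{14\rho}\Big)\le4e^{-Th/56}.$$

If $\rho=0$, this probability is zero. For fixed $g$, these events are independent across pixels. With $\lambda=Th/112\ge1$, we obtain $\mathbb Ee^{\lambda|E_2(g)|}\le\exp(4ne^{-\lambda})$. There are at most $e^{T\kappa}$ sequences $g$, so

$$\mathbb E\max_g|E_2(g)|\le\frac{T\kappa+4ne^{-\lambda}}\lambda\le\frac{112\kappa}h+4ne^{-Th^2/112}.$$

Outside $E_1\cup E_2(g)$, for every $c$,

$$|X_y(g,c)-M(x+d,c)|\le2h+m/16. \tag{16}$$

*Step 3: description by $K$ dates.* From now on, $(g,c)$ is the selected explanation. Draw $K$ dates uniformly with replacement. Let $\tilde m$ be defined like $m$, using only these dates.

At a given pixel, the sampled values of $R(d_t)$ and $\Psi(d_t)$ lie in $[-1,1]$ and have variance at most $7\rho$. Put $\tau=h+\rho/2$. By Bernstein's inequality, each of the two sample means deviates by more than $\tau$ with probability at most

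$$2\exp\Big(-\frac{K\tau^2}{14\rho+4\tau/3}\Big)\le2e^{-Kh/30}\le\theta.$$

Some draw therefore satisfies $|\tilde m-m|\le h+m/2$ outside a set $E_3$ of at most $2n\theta$ pixels. For this draw, $U=\{\tilde m>121h\}$ belongs to $\mathcal U$. Outside $E_3$,

$$m\le80h\ \Rightarrow\ y\notin U,\qquad y\notin U\ \Rightarrow\ m\le244h. \tag{17}$$

*Step 4: changes in the tested subdomains.* Let $\omega=1/2-p$ and

$$Y=\max_{U'\in\mathcal U}\Big(|U'\cap S|-\frac{1-\omega}2|U'|\Big).$$

Split the expression being maximized among the $\chi$ classes. By Hoeffding's lemma, each part $Y'$ satisfies $\mathbb Ee^{4\omega Y'}\le1$. Since $\log|\mathcal U|\le2K\kappa+2\log|\mathcal C|$, we get

$$\mathbb EY\le\frac{\chi\log|\mathcal U|}{4\omega}=O\big(n\theta\log(2/\theta)\big).$$

*Step 5: the set $U$ is small.* Let $E=E_0\cup E_1\cup E_2(g)\cup E_3$. By minimality and (15),

$$J(g,c)\le J(f^0,c^*)\le Y+|E|.$$

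Take $y\in D(g,c)\setminus(S\cup E)$. There $x=e$, and (16) gives $M(e+d,c)\le4h+m/16$. By (14) and (6), $m\le8(5h+m/16)$, that is, $m\le80h$. So $y\notin U$ by (17).

Every pixel of $U$ thus lies outside $D(g,c)$, in $S$, or in $E$. Consequently

$$|U|\le\Big(\frac{|U|}2+Y+|E|\Big)+\Big(\frac{1-\omega}2|U|+Y\Big)+|E|,$$

which gives $|U|\le4(Y+|E|)/\omega$.

*Step 6: no wrong decision outside $U\cup E$.* At such a pixel $m\le244h$. The right side of (16) is then at most $18h$, and (14) and (6) give $M(e+d,c)\le1960h$.

If $y\notin S$, its score is at most $1978h$ and it is not flagged.

Conversely, if $y$ is not flagged, then $M(s+e+d,c)\le2018h$, and (14) yields

$$M(s,0)\le8(2018+1960)h<a/2.$$

A change of amplitude $a$ has $M(s,0)\ge a/2$, because $\Psi$ is odd and $\Psi(u)\ge\min(u,1)/2$ for $u\ge0$. Such a change is therefore flagged.

Hence $\mathrm{Err}\le|U|+|E|$. Since $\kappa/h=10^5n\theta$, taking expectations gives (8). $\square$

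## APPENDIX B
## PROPOSITION 4.2

Let $j=\lfloor\sqrt T/(8B^2)\rfloor$, which we may assume positive, and $\eta=2ja$. The hypotheses give $j\le\sqrt n$, $\eta\le\sigma/(4B)$ and $2j\eta\le1/16$.

*The map.* The background has mean 0. In each column $c\le j$ and above each integer height $i$, place a horizontal strip of mean 1 spanning the column. It occupies the heights

- $i+[(2c-2)\eta,(2c-1)\eta]$ if $i$ is odd;
- $i+[(2c-1)\eta,2c\eta]$ if $i$ is even.

Shift an even row upwards by $(2c-1)\eta$. Its pixel in column $c$ gains one strip and loses none. Pixels in earlier columns gain one and lose one, and the others are unaffected. The shift thus adds $\eta$ to exactly one pixel.

*The law.* Choose $k$ even rows. Each of their first $j$ pixels changes independently with probability $p$, by the addition of a strip of thickness $a$ at mid-height. This adds $a$ to that pixel alone under all the shifts above.

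Given the changes, draw the shifts independently for each row and date. For each unchanged column $c\le j$, use the shift $(2c-1)\eta$ with probability $\tau=a/\eta=1/(2j)$. Use no shift with the remaining probability.

*The test at one pixel.* Rescale so that $\sigma=1$. Reveal the status of all other pixels and subtract their changes. Only the row of the tested pixel is then informative. Give this pixel index 1, and write

$$\Lambda_c=e^{\eta x_c-\eta^2/2}-1,\qquad\Lambda'=e^{ax_1-a^2/2}-1,\qquad H=\tau\sum\nolimits_c\Lambda_c,$$

where the sum runs over the other unchanged columns $c\le j$. With respect to the standard Gaussian law, the density of the row at one date is

$$P_0=1+H+\tau\Lambda_1\ge\tfrac12\qquad\text{or}\qquad P_1=(1+H)(1+\Lambda'),$$

according to whether the pixel is unchanged or changed.

In the Hermite expansion of $\Lambda'-\tau\Lambda_1$, the terms of degree one cancel. Since $a\le\eta\le1$,

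$$\mathbb E(\Lambda'-\tau\Lambda_1)^2=\sum_{i\ge2}\frac{(a^i-a\eta^{i-1})^2}{i!}\le a^2\eta^2.$$

Moreover $\mathbb EH^2\le2j\tau^2\eta^2\le\eta^2/2$ and $\mathbb E\Lambda'^2\le2a^2$. As $H$ is centered and independent of $x_1$,

$$\mathbb E\frac{(P_1-P_0)^2}{P_0}\le2\big(\mathbb E(\Lambda'-\tau\Lambda_1)^2+\mathbb EH^2\,\mathbb E\Lambda'^2\big)\le4a^2\eta^2\le\frac1{4T}.$$

The Kullback–Leibler divergence over $T$ dates is thus at most $1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. Each of the $kj$ pixels is therefore misclassified with probability at least $p/2$. $\square$

## APPENDIX C
## PROPOSITION 4.3

We use the following standard form of symmetrization and contraction (see [22]). The $\epsilon_i$ are independent uniform signs.

*Lemma C.1:* Let the $X_i$ be independent, and let $h_i(u)=H_i(X_i,b_i(X_i,u))$, with $H_i$ 1-Lipschitz in its second argument. Suppose that $h_i$, $b_i$ and a deterministic function $P$ are bounded. Then

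$$\mathbb E\sup_u\Big[\sum_i(\mathbb Eh_i(u)-h_i(u))-P(u)\Big]\le\mathbb E\sup_u\Big[2\sum_i\epsilon_ib_i(X_i,u)-P(u)\Big].$$

*Proof —* Introduce an independent copy of the sample and split $P$ in two halves. This gives the bound with $h_i$ in place of $b_i$. Now fix everything except $\epsilon_i$, and call $I(u)$ the other terms. The average over $\epsilon_i$ equals

$$\sup_{u,u'}\big[h_i(u)-h_i(u')+(I(u)+I(u'))/2\big].$$

Bound the difference by $|b_i(u)-b_i(u')|$ and drop the absolute value by symmetry in $u,u'$. Repeat for each $i$. $\square$

To prove the proposition, let $\sigma=1$. For $f\in\{0,a\}^\Omega$, the vector $x=f+s$ has Euclidean norm at most 2. Its likelihood ratio $\Lambda_x(\xi)=e^{x\cdot\xi-|x|^2/2}$ thus has Gaussian $L^2$ norm at most $e^2$. By the law of large numbers,

$$\hat s(y)-s(y)=f(y)-\mathbb E[G_y(\xi)\Lambda_x(\xi)].$$

Let $\ell_y(f,G)=\mathbb E_S\min(|\hat s(y)-s(y)|,a)$.

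First take $f$ uniform on $\{0,a\}^\Omega$. The cases $(f(y),s(y))=(a,0)$ and $(0,a)$ each have probability at least $p/2$. Given the other coordinates, they yield the same $x$, so their losses add up to at least $a$. Hence $\mathbb E_f\ell_y(f,G)\ge pa/2$.

Next draw $f^1,\dots,f^k$ independently from this law. Apply Lemma C.1 for fixed $S$, with $P=0$ and $b_i=\mathbb E[G_y\Lambda_{f^i+s}]$. Using the Cauchy–Schwarz inequality and averaging over $S$, we obtain

$$\mathbb E\sup_G\Big[\mathbb E_f\ell_y(f,G)-\frac1k\sum_i\ell_y(f^i,G)\Big]\le\frac{2e^2}{\sqrt k}.$$

For $k=\lceil64e^4n/p^2\rceil$, this is at most $pa/4$. Summing over $y$, some draw satisfies $k^{-1}\sum_{i,y}\ell_y(f^i,G)\ge pan/4$ for all $G$. Take $\mathcal F=\{f^1,\dots,f^k\}$. $\square$

## APPENDIX D
## THEOREM 5.1

For a field $u$, write $\mathrm{TV}(u)=\sum\|u_y-u_{y'}\|_*$, summed over neighbors in $A$.

*Step 1: the true sensor is feasible.* Let $IF$ be the bilinear interpolant of $F$ on $W$, and define

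$$m_y^*(F)=\Big\langle\int\mu_{t,y}\cdot IF\,d\nu_{t,y}\Big\rangle.$$

The $\alpha_l$ are bilinear on each HR cell, so $m_y^*(F_y)=\langle f_t(y)\rangle$. If $\|F\|\le1$, then $|IF|_1\le1$ and $IF$ is 2-Lipschitz for the $\ell^1$ norms. Hence $\|m_y^*\|_*\le1$ and $\mathrm{TV}(m^*)\le2V$.

*Step 2: optimality.* Let $\zeta_y=\sigma\langle\xi_t(y)\rangle$ and $x_y=\bar s(y)+\zeta_y$. Define

$$h_y(b)=\varrho(x_y-b)-\varrho(x_y),\qquad H_y(b)=\mathbb Eh_y(b),$$

$$P(u)=\beta\big(\mathrm{TV}(u)+2|\partial A|\big).$$

Compare $\hat m$ with the field equal to $m^*$ on $A$ and to $\hat m$ elsewhere. Each boundary edge costs at most $2\beta$, so

$$\sum_Ah_y(b(y))+\beta\,\mathrm{TV}(\hat m)\le2\beta V+2\beta|\partial A|.$$

By the triangle inequality for $\mathrm{TV}(\hat m-m^*)$,

$$\sum_AH_y(b(y))\le4\beta(V+|\partial A|)+\sup_u\Big[\sum_A(H_y-h_y)(u_y(F_y))-P(u)\Big]. \tag{18}$$

The supremum is over fields on $A$ with $\|u_y\|_*\le2$, extended by zero.

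*Step 3: the supremum.* Split the sum among the $\chi$ classes, giving $P/\chi$ to each. By Lemma C.1, a class $A'$ contributes in expectation at most

$$\mathbb E\sup_u\Big[2\sum_{y\in A'}\epsilon_yu_y(F_y)-P(u)/\chi\Big]. \tag{19}$$

We use the Pólya urn flow [23]. A random path starts at $y$. From $y+(i,j)$, it moves right with probability $(i+1)/(i+j+2)$ and up otherwise. After $k$ steps it is uniform on $k+1$ sites.

Let $\phi_y(e)$ be the probability that the path uses the oriented edge $e=(e^-,e^+)$. Only the $2n$ edges with $e^-\in\Omega$ matter. At most $k+1$ starting points can reach $e^-$ in $k$ steps, so

$$\sum_y\phi_y(e)^2\le\sum_{k<2\sqrt n}\frac1{k+1}\le2\log n.$$

Put $G_e=\sum_{y\in A'}\epsilon_y\phi_y(e)F_y$. Telescoping along the paths gives

$$\sum_{y\in A'}\epsilon_yu_y(F_y)=\sum_e(u_{e^-}-u_{e^+})(G_e)\le\frac{P(u)}\beta\max_e\|G_e\|.$$

The norm $\|\cdot\|$ is a maximum of at most $3\cdot2^L|Z|$ linear forms, each bounded by 1 in absolute value on the $F_y$. By Hoeffding's inequality,

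$$\mathbb P\big(\max_e\|G_e\|>\Gamma\big)\le6n2^L|Z|\,e^{-\Gamma^2/(4\log n)}\le n^{-2}.$$

Outside this event the supremum in (19) is nonpositive, and it never exceeds $4n$. So (19) is at most 1, and (18) gives

$$\mathbb E\sum_AH_y(b(y))\le5\beta(V+|\partial A|). \tag{20}$$

*Step 4: growth of $H_y$.* Let $H_y^0$ be defined like $H_y$, with $\bar s(y)$ in place of $x_y$. Its derivative $\mathbb P(\bar s(y)<b)-\gamma$ is at least $q/2$ for $b>0$ and at most $-q/2$ for $b<0$. Thus $q|b|/2\le H_y^0(b)\le|b|$, and

$$H_y(b)=\mathbb E\big[H_y^0(b-\zeta_y)-H_y^0(-\zeta_y)\big]\ge\frac q2|b|-\frac\sigma{\sqrt T}.$$

With (20), this proves (11).

In the symmetric case $\gamma=1/2$, the function $H_y$ is even, and $H_y'(b)=\frac12\mathbb P(|x_y|<b)$ for $b>0$. Since $\mathbb P(\bar s(y)=0)\ge q$, this derivative is at least $q/3$ for $b\ge\sigma/\sqrt T$. Hence $H_y(b)\ge\frac q3(|b|-\sigma/\sqrt T)_+$, which proves (12). $\square$
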